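# Sharp Stability of Loss-Sensitive Adversarial Learning with Manifold Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-Sensitive Adversarial Learning (LSAL) trains a loss function, a generator and a pullback mapping in a three-player game. Edraki and Qi proved that the real and generated joint distributions agree at an exact equilibrium, provided that two Radon–Nikodym derivatives are Lipschitz. We remove this hypothesis and determine how far apart the distributions can be at an $\varepsilon$-equilibrium. Their Wasserstein distance is at most $\varepsilon$. For every pair of atomless data and latent distributions with finite first moments, we find the largest possible total variation distance. For the hinge cost we find it within absolute constants at every $\varepsilon$, and for every convex cost with $C[a]>a$ on $a<0$ we find it within a factor $1+o(1)$ as $\varepsilon\to0$. Its order for the hinge cost is $\varepsilon^{d/(d+1)}$, where $d$ is the larger of the two intrinsic dimensions. We also show that the two maps are exact inverses outside a set of probability $O(\varepsilon)$, and we quantify what a Lipschitz cap on the loss gives up.

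**Keywords:** Regularized GAN, Approximate equilibrium, Total variation, Manifold margin, Lipschitz regularization.

## 1 Introduction

A generative adversarial net is usually justified by a consistency theorem: when every player is optimal, generated samples follow the real distribution. For LSAL, Edraki and Qi [1] proved such a theorem for the joint law $P_{QX}$ of a real sample and its code and the joint law $P_{GZ}$ of a generated sample and its code. They assume that the densities of both laws with respect to $P_{QX}+P_{GZ}$ are Lipschitz.

Two questions remain. The hypothesis concerns the unknown solution, so it cannot be checked in advance. More importantly, training never ends at an exact equilibrium, and the theorem says nothing about any other point.

The hypothesis can be removed by Kantorovich–Rubinstein duality, which also gives a Wasserstein bound at approximate equilibria. Our main finding is that the margins give much more. LSAL charges a loss function for a jump only on those real–fake pairs whose margin is smaller than the jump. The pairs are drawn independently, so small margins are rare. The loss can therefore afford to be nearly discontinuous, and the game controls total variation.

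We determine this control exactly. For the hinge cost, let $H(t)$ be the largest mean of $(t-\text{margin})_+$ between two independent draws from a coupling of the data and latent laws. If $H(t)=\varepsilon$, then the worst total variation error of an $\varepsilon$-equilibrium lies between $\varepsilon/(8t)$ and $32\varepsilon/t$. A refinement of $H$ gives the exact leading term. The upper and lower bounds hold for each fixed pair of atomless distributions, with no assumption of a density or a manifold.

## 2 Related work

The closest results are Theorem 1 of [1] and its predecessor for the Loss-Sensitive GAN by Qi [2]. Both concern exact equilibria and assume Lipschitz densities. Qi also introduced the family of costs used below and observed that it contains the Wasserstein GAN [3]. Our Lemma 1 is a quantitative form of Step 1 in the proof of [1].

Birrell et al. [4] showed that a soft penalty vanishing on the constraint set preserves the divergence property. The Wasserstein part of our theorem rests on the same observation, and we regard it as routine. Milne and Nachman [5] identified the gradient-penalty objective with a congested transport cost and bounded it below in terms of $W_1$. Jolicoeur-Martineau [6] proved that pairwise objectives without a data-dependent margin are divergences, using multiples of indicator functions as critics, and we borrow that choice. Su [7] proved the divergence property for a distance-weighted pairwise penalty. These works do not determine the total variation error at an approximate equilibrium.

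Two ideas from optimal transport are also related. The duality between hinge penalties and capacity constraints is classical [8], and it guides our lower bounds. Slepčev and Warren [9] showed that nonlocal Wasserstein distances with a fixed integrable jump kernel can control total variation. In LSAL no kernel is fixed, and the relevant scale changes with $\varepsilon$.

For bidirectional models, Donahue et al. [10] proved that the encoder inverts the generator at the exact optimum. Liu et al. [11] bounded the sampling error in the weaker Dudley metric. We study optimization error at the population level.

## 3 The Formulation

### 3.1 Loss Functions and Margins

Let $(\mathcal X,\Delta_x)$ and $(\mathcal Z,\Delta_z)$ be complete separable metric spaces with Borel probability measures $P_X$ and $P_Z$. Fix $\mu,\nu>0$ and give $\Omega=\mathcal X\times\mathcal Z$ the metric

$$\rho\big((x,z),(x',z')\big)=\mu\Delta_x(x,x')+\nu\Delta_z(z,z').$$

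Lipschitz constants and the Wasserstein distance $W_1$ refer to $\rho$.

A generator $G:\mathcal Z\to\mathcal X$ and a pullback mapping $Q:\mathcal X\to\mathcal Z$ are Borel maps. Write $P=P_{QX}$ for the law of $(x,Q(x))$ and $F=P_{GZ}$ for the law of $(G(z),z)$. The combined margin of [1] is the $\rho$-distance between these two points. We use $\mathrm{TV}(P,F)=\sup_B|P(B)-F(B)|$.

To make the objectives well defined, we require $P$ and $F$, and hence $P_X$ and $P_Z$, to have finite first moments. Losses come from a class $\mathcal L\ni0$ of Borel functions on $\Omega$ of at most linear growth.

### 3.2 Learning Objectives

As in [1], the cost is a Borel function with $C[a]\ge a$ everywhere and $C[a]=a$ for $a\ge0$. The three players solve the following problems.

(I) $L$ minimizes $\mathcal S(L)=\iint C[\rho(u,v)+L(u)-L(v)]\,dP(u)\,dF(v)$.

(II) $G$ minimizes $\int L\,dF$.

(III) $Q$ maximizes $\int L\,dP$.

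Let $\varepsilon_L,\varepsilon_G,\varepsilon_Q\in[0,\infty]$ be the largest amounts by which the players can improve their objectives unilaterally. We call $(L,G,Q)$ an **$\varepsilon$-equilibrium** if $\varepsilon_L+\varepsilon_G+\varepsilon_Q\le\varepsilon$. The fixed points of [1] are the $0$-equilibria. The quantity to be determined is

$$\omega(\varepsilon)=\sup\{\mathrm{TV}(P,F):(L,G,Q)\text{ is an }\varepsilon\text{-equilibrium}\}.$$

Here $G$ and $Q$ range over all maps allowed above. Our upper bounds remain valid if they are restricted to any classes containing the constant maps, such as networks with an output bias.

## 4 Theoretical Justification

### 4.1 Auxiliary Functions and their Properties

Put $\varphi(s)=C[-s]+s$. Then $\varphi\ge0$, and $\varphi=0$ on $(-\infty,0]$. The rectifier $C[a]=\max(a,\eta a)$ has $\varphi(s)=(1-\eta)s_+$, and the hinge is the case $\eta=0$. The gain of $L$ over the zero loss is

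$$J(L)=\mathcal S(0)-\mathcal S(L)=\int L\,d(F-P)-\iint\varphi\big(L(v)-L(u)-\rho(u,v)\big)\,dP(u)\,dF(v).$$

Let $D=\sup_{L\in\mathcal L}J(L)$, which depends only on $(G,Q)$.

**Lemma 1.** *Every $\varepsilon$-equilibrium has $D\le\varepsilon$. Conversely, if $D\le\varepsilon$, then $(0,G,Q)$ is an $\varepsilon$-equilibrium.*

*Proof.* Let $I=\iint L\,dP_X\,dP_Z$. Compare $G$ with the constant map $x$ and average over $x\sim P_X$. This gives $\varepsilon_G\ge\int L\,dF-I$. In the same way, $\varepsilon_Q\ge I-\int L\,dP$. Hence $\varepsilon_G+\varepsilon_Q\ge J(L)$, while $\varepsilon_L=D-J(L)$. For the converse, $L=0$ has $\varepsilon_G=\varepsilon_Q=0$ and $\varepsilon_L=D$. ∎

If $C$ is convex, then $\varphi$ is convex, continuous and nondecreasing, and it is superadditive on $[0,\infty)$. For a coupling $\xi$ of $P_X$ and $P_Z$, a Borel function $f:\Omega\to[0,1]$ and $t\ge0$, define

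$$H_\xi(t)=\iint\varphi(t-\rho)\,d\xi\,d\xi,\qquad H(t)=\sup_\xi H_\xi(t),$$

$$H_{\xi,f}(t)=\iint\varphi(t-\rho(u,v))\,f(u)(1-f(v))\,d\xi(u)\,d\xi(v),$$

$$k_X(t)=\sup_x\int\varphi(t-\mu\Delta_x(x,\cdot))\,dP_X,\qquad k_Z(t)=\sup_z\int\varphi(t-\nu\Delta_z(z,\cdot))\,dP_Z.$$

Each of these functions is convex and vanishes at $0$, so its ratio to $t$ is nondecreasing. The ratio is also nondecreasing for $k=\min(k_X,k_Z)$. We have $H\le k\le\varphi$ and $H_{\xi,1/2}=H_\xi/4$. Symmetrizing in $u$ and $v$ gives $H_{\xi,f}\le H_\xi/2$.

**Lemma 2.** *Let $C$ be convex and $t>0$.*

*(i) If $h:\Omega\to[0,1]$ and $th\in\mathcal L$, then $t\int h\,d(F-P)\le D+k(t)$.*

*(ii) Suppose $\mathcal L$ contains all bounded Lipschitz functions. Then $J(L)\le D$ for every bounded Borel $L$, so (i) holds for every Borel $h:\Omega\to[0,1]$. Moreover, there is a pair $(\xi,f)$, independent of $t$, with*

$$\mathrm{TV}(P,F)\,\big(t-2k(t)\big)\le D+H_{\xi,f}(t).\tag{1}$$

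*Proof.* (i) The penalty in $J(th)$ is at most $\iint\varphi(t-\rho)\,dP\,dF$. The $z$-marginal of $F$ is $P_Z$, so integrating first in $v$ bounds it by $k_Z(t)$. Integrating first in $u$ bounds it by $k_X(t)$.

(ii) A bounded Borel function is a $(P+F)$-almost everywhere limit of uniformly bounded Lipschitz functions. Dominated convergence gives the first claim.

Let $\delta=\mathrm{TV}(P,F)$ and $M=P\wedge F$. Write $P=M+P^+$ and $F=M+F^+$, where $P^+$ and $F^+$ are mutually singular and have mass $\delta$. Choose a Borel set $B$ that carries $F^+$ and has $P^+(B)=0$. Then

$$D\ge J(t1_B)=t\delta-\iint_{B^c\times B}\varphi(t-\rho)\,dP\,dF.$$

The marginals of $M$ are at most $P_X$ and $P_Z$. Adding a coupling of the two remainders to $M$ gives a coupling $\xi\ge M$. Put $f=1_{B^c}$ and decompose

$$P\otimes F=M\otimes M+P^+\otimes F+M\otimes F^+.$$

The first term contributes at most $H_{\xi,f}(t)$ to the double integral. Since $M\le F$, each of the other two contributes at most $\delta k_Z(t)$. The decomposition $M\otimes M+P\otimes F^++P^+\otimes M$ gives the same bound with $k_X$. This proves (1). ∎

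The next lemma supplies the lower bounds. It uses the isomorphism theorem [12, Theorem 17.41]: an atomless probability measure on a standard Borel space is Borel isomorphic to Lebesgue measure on $[0,1]$.

**Lemma 3.** *Let $C$ be convex and let $P_X,P_Z$ be atomless. Fix $\xi$, $f$, $t>0$ and a Borel choice of subgradients $g(u,v)\in\partial\varphi(t-\rho(u,v))$. Put*

$$m=\iint g(u,v)f(u)(1-f(v))\,d\xi(u)\,d\xi(v).$$

*Suppose $\beta>0$ is an upper bound for $\int g(u,v)(1-f(v))\,d\xi(v)$ for all $u$, and for $\int g(u,v)f(u)\,d\xi(u)$ for all $v$. Then for all $0<\theta\le1/(1+2\beta)$ and $\zeta>0$ there are maps $G,Q$, mutually inverse almost everywhere, with*

$$\mathrm{TV}(P,F)=\mathrm{TV}(P_X,G_\#P_Z)=\theta m,\qquad D\le\theta\big(m(t+\zeta)-H_{\xi,f}(t)\big).$$

*Proof.* We first build two measures on the labelled space $\Omega\times\{0,1\}$, where $\rho$ and $g$ ignore the label. Let $\xi_0$ be $f\xi$ with label $0$, let $\xi_1$ be $(1-f)\xi$ with label $1$, and put $\tilde\xi=\xi_0+\xi_1$. The measure $\gamma=g\,(\xi_0\otimes\xi_1)$ has mass $m$. Its marginals satisfy $\gamma_0\le\beta\xi_0$ and $\gamma_1\le\beta\xi_1$.

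The nonnegative measures $\beta\tilde\xi-\gamma_0$ and $\beta\tilde\xi-\gamma_1$ have equal mass. Let $N$ be a measure, with label $0$, that has the $x$-marginal of the first and the $z$-marginal of the second. Put

$$M=(1-\theta\beta)\tilde\xi+\theta N,\qquad \tilde P=M+\theta\gamma_0,\qquad \tilde F=M+\theta\gamma_1.$$

Then $\tilde P$ has $x$-marginal $P_X$ and $\tilde F$ has $z$-marginal $P_Z$. The two measures have the same null sets. They have finite first moments because $\tilde P\le\tilde F+\beta\tilde\xi$ and $\tilde F\le\tilde P+\beta\tilde\xi$. Since $(1-\theta\beta)^2\ge1-2\theta\beta\ge\theta$, we also have $\tilde P\otimes\tilde F\ge\theta\,\xi_0\otimes\xi_1$.

Let $\tilde L$ have at most linear growth, and put $s=\tilde L(v)-\tilde L(u)$. Then $\int\tilde L\,d(\tilde F-\tilde P)=\theta\int s\,d\gamma$. The subgradient inequality gives

$$gs-\varphi(s-\rho-\zeta)\le g\,(t+\zeta)-\varphi(t-\rho).$$

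Integrating against $\theta\,\xi_0\otimes\xi_1$ and using $\varphi\ge0$, we obtain

$$\int\tilde L\,d(\tilde F-\tilde P)-\iint\varphi(s-\rho-\zeta)\,d\tilde P\,d\tilde F\le\theta\big(m(t+\zeta)-H_{\xi,f}(t)\big).\tag{2}$$

We now realize these measures by maps. Take countable Borel partitions $(X_i)$ of $\mathcal X$ and $(Z_j)$ of $\mathcal Z$ such that every $X_i\times Z_j$ has $\rho$-diameter at most $\zeta/2$. For a cell $c=X_i\times Z_j\times\{l\}$, let $p_c=\tilde P(c)$ and $q_c=\tilde F(c)$. These two masses vanish together, and we discard the cells where they do.

By the marginal conditions and atomlessness, we can split each $X_i$, up to a null set, into pieces $X_c$ of $P_X$-mass $p_c$, one for each cell $c$ over $X_i$. Likewise we split each $Z_j$ into pieces $Z_c$ of $P_Z$-mass $q_c$. Let $G:Z_c\to X_c$ be a Borel isomorphism between the normalized restrictions of $P_Z$ and $P_X$, and let $Q$ be its inverse. Extend both maps by constants on the remaining null sets.

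Let $\lambda_c$ be the resulting probability measure on the graph in $X_c\times Z_c$. Then

$$P=\sum_c p_c\lambda_c,\qquad F=\sum_c q_c\lambda_c,$$

and both have finite first moments. The sets $X_c$ are disjoint, and $\gamma_0,\gamma_1$ have different labels. Both total variation distances therefore equal $\frac12\sum_c|p_c-q_c|=\theta m$.

Given $L\in\mathcal L$, let $\tilde L=\int L\,d\lambda_c$ on the cell $c$. For $u\in c$ and $v\in c'$, Jensen's inequality and the diameter bound give

$$\iint\varphi\big(L(v')-L(u')-\rho(u',v')\big)\,d\lambda_c(u')\,d\lambda_{c'}(v')\ge\varphi\big(\tilde L(v)-\tilde L(u)-\rho(u,v)-\zeta\big).$$

Hence $J(L)$ is at most the left side of (2). ∎

### 4.2 Main Result on Consistency

The total variation results use the following assumption. It places no condition on the solution.

**Assumption A.** *The cost $C$ is convex, with $C[a]>a$ for $a<0$. The class $\mathcal L$ contains all bounded Lipschitz functions. The measures $P_X$ and $P_Z$ are atomless.*

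The condition on $C$ holds for every rectifier with $\eta<1$. The remaining case $\eta=1$ is immediate: $J$ is then linear, so with such an $\mathcal L$ a finite $D$ forces $P=F$.

Under Assumption A, $H(t)>0$ for $t>0$, since every ball centred in the support of a coupling has positive mass. Thus $H$ is a continuous increasing bijection of $[0,\infty)$. For $\varepsilon>0$ define

$$t_\varepsilon=H^{-1}(\varepsilon),\qquad \psi(\varepsilon)=\frac{\varepsilon}{t_\varepsilon},\qquad \Gamma(\varepsilon)=\sup_{\xi,f}\ \inf_{t>0}\ \frac{\varepsilon+H_{\xi,f}(t)}{t}.$$

**Theorem 1.**

*(a) Let $C$, $P_X$ and $P_Z$ be arbitrary, and let $\mathcal L$ contain the bounded $1$-Lipschitz functions. Every $\varepsilon$-equilibrium satisfies $W_1(P_{QX},P_{GZ})\le\varepsilon$. A pair $(G,Q)$ belongs to an exact equilibrium if and only if $P_{QX}=P_{GZ}$.*

*(b) Under Assumption A, if $\varphi$ is $\kappa$-Lipschitz with $\kappa\ge1$, then for every $\varepsilon>0$*

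$$\frac{\psi(\varepsilon)}{8\kappa}\le\omega(\varepsilon)\le32\kappa^3\,\psi(\varepsilon).$$

*(c) Under Assumption A, $\psi/4\le\Gamma\le3\psi/2$ and*

$$\lim_{\varepsilon\to0}\frac{\omega(\varepsilon)}{\Gamma(\varepsilon)}=1.$$

The case $\varepsilon=0$ of (a) is the theorem of [1] without its Lipschitz hypothesis. In (b), $\kappa=1$ for the hinge and for all rectifiers with $0\le\eta<1$. Parts (b) and (c) also hold with the error of the generated samples alone, $\mathrm{TV}(P_X,G_\#P_Z)$, in place of $\mathrm{TV}(P,F)$. This is because marginalizing cannot increase total variation and the two errors coincide in Lemma 3.

*Proof.* By Lemma 1, $\omega(\varepsilon)=\sup\{\mathrm{TV}(P,F):D\le\varepsilon\}$.

**Step 1: part (a).** If $L$ is $1$-Lipschitz, the penalty in $J(L)$ vanishes. Kantorovich–Rubinstein duality, in which truncation lets us use bounded functions only, gives $W_1(P,F)\le D\le\varepsilon$. Conversely, if $P=F$, then $J\le0$. So $D=0$, and $(0,G,Q)$ is an exact equilibrium.

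**Step 2: the upper bound in (b).** Put $t=t_\varepsilon/4$, so that $\varepsilon=4t\psi$. We claim that

$$\big(k(t)/t\big)^4\le\kappa^3\psi.\tag{3}$$

Fix $x_0$ and $z_0$, and draw $x,x'\sim P_X$ and $z,z'\sim P_Z$ independently. Let $a_1,\dots,a_4$ be $\mu\Delta_x(x_0,x)$, $\mu\Delta_x(x_0,x')$, $\nu\Delta_z(z_0,z)$ and $\nu\Delta_z(z_0,z')$. Each $\varphi(t-a_i)$ lies in $[0,\kappa t]$. If all $a_i<t$, then superadditivity and the triangle inequality give

$$\prod_{i=1}^4\varphi(t-a_i)\le\frac{(\kappa t)^3}{4}\sum_{i=1}^4\varphi(t-a_i)\le\frac{(\kappa t)^3}{4}\,\varphi\big(4t-\rho((x,z),(x',z'))\big).$$

Otherwise the product vanishes, so it is still at most the right side. Taking expectations and then suprema over $x_0,z_0$ yields

$$k_X(t)^2k_Z(t)^2\le\frac{(\kappa t)^3}{4}H(4t)=\kappa^3t^4\psi,$$

which proves (3).

If $\kappa^3\psi\ge1/32$, there is nothing to prove. Otherwise (3) gives $2k(t)/t\le2^{-1/4}$. When $D\le\varepsilon$, inequality (1) then gives

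$$(1-2^{-1/4})\,\mathrm{TV}(P,F)\le\frac{\varepsilon}{t}+\frac{H(t)}{2t}\le\frac92\,\psi.$$

Hence $\mathrm{TV}(P,F)\le32\psi$.

**Step 3: the lower bound in (b).** Take any coupling $\xi$. Apply Lemma 3 with

$$f=\tfrac12,\qquad t=\zeta=t_\varepsilon,\qquad g=\varphi'_+(t-\rho),\qquad\beta=\kappa/2.$$

Convexity gives $\varphi(t-\rho)\le tg$, so $m\ge H_\xi(t)/(4t)>0$. We can therefore choose $\theta\le1/(1+\kappa)$ with $\theta m=H_\xi(t)/(8\kappa t)$. The resulting maps have $D\le2t\theta m\le\varepsilon$ and total variation $\theta m$. Taking the supremum over $\xi$ gives $\omega\ge\psi/(8\kappa)$.

**Step 4: the upper bound in (c).** Evaluating at $t=t_\varepsilon$ shows $\Gamma\le3\psi/2$. For $f=1/2$, the quotient defining $\Gamma$ is at least $\psi$ when $t\le t_\varepsilon$, and at least $H_\xi(t_\varepsilon)/(4t_\varepsilon)$ when $t\ge t_\varepsilon$. Hence $\Gamma\ge\psi/4$. In particular,

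$$\varepsilon/\Gamma(\varepsilon)\le4t_\varepsilon\to0\quad\text{as }\varepsilon\to0.\tag{4}$$

Let $b(\tau)=\sup_zP_Z\{z':\nu\Delta_z(z,z')\le\tau\}$. For independent $z,z'\sim P_Z$, we have $b(\tau)^2\le\Pr(\nu\Delta_z(z,z')\le2\tau)$. Since $P_Z$ is atomless, $b(\tau)\to0$ as $\tau\to0$. Consequently $k(\tau)/\tau\le b(\tau)\varphi(\tau)/\tau\to0$.

Fix $\tau>0$ with $2k(\tau)<\tau$. Since $H_{\xi,f}(t)/t$ is nondecreasing,

$$\inf_{0<t\le\tau}\frac{\varepsilon+H_{\xi,f}(t)}t\le\inf_{t>0}\frac{\varepsilon+H_{\xi,f}(t)}t+\frac\varepsilon\tau.$$

Using (1) for all $t\le\tau$, we obtain

$$\big(1-2k(\tau)/\tau\big)\,\omega(\varepsilon)\le\Gamma(\varepsilon)+\varepsilon/\tau.$$

Let $\varepsilon\to0$, using (4), and then let $\tau\to0$. This gives $\limsup\omega/\Gamma\le1$.

**Step 5: the lower bound in (c).** Fix $\tau>0$ and $(\xi,f)$. Write $h=H_{\xi,f}$ and $w=\inf_{t>0}(\varepsilon+h(t))/t$. The quotient is continuous and tends to infinity at $0$, so it has a minimizer $t$ on $(0,\tau]$. By dominated convergence, the one-sided derivatives $h'_\pm(t)$ are the values of $m$ in Lemma 3 for $g=\varphi'_\pm(t-\rho)$. Minimality gives $th'_-(t)-h(t)\le\varepsilon$.

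If $t<\tau$, minimality also gives $th'_+(t)-h(t)\ge\varepsilon$. A convex combination $g$ of the two subgradients then has $tm-h(t)=\varepsilon$, so $m\ge w$. If $t=\tau$, take $g=\varphi'_-(t-\rho)$. Then $m\ge h(\tau)/\tau\ge w-\varepsilon/\tau$. In both cases,

$$tm-h(t)\le\varepsilon,\qquad m\ge w-\varepsilon/\tau.$$

Since $g\le\varphi'_+(\tau)1_{\{\rho\le\tau\}}$, Lemma 3 applies with $\beta=\varphi'_+(\tau)b(\tau)>0$ and $\theta=1/(1+2\beta)<1$. For small enough $\zeta$ it gives $D\le\theta(\varepsilon+m\zeta)\le\varepsilon$. Taking the supremum over $(\xi,f)$, we get

$$\omega(\varepsilon)\ge\frac{\Gamma(\varepsilon)-\varepsilon/\tau}{1+2\varphi'_+(\tau)b(\tau)}.$$

Letting $\varepsilon\to0$ and then $\tau\to0$ completes the proof. ∎

For atomless $P_X$ and $P_Z$, exact equilibria exist: apply (a) to a measure isomorphism and its inverse. At such a point $G$ and $Q$ invert each other, as in [1,10]. This property is stable, and at a faster rate than the total variation.

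**Corollary 1.** *Under Assumption A, every $\varepsilon$-equilibrium satisfies, for all $t>0$,*

$$\big(t-k_Z(t)\big)\,P_X\{G(Q(x))\ne x\}\le\varepsilon,\qquad\big(t-k_X(t)\big)\,P_Z\{Q(G(z))\ne z\}\le\varepsilon.$$

*Both probabilities are therefore $O(\varepsilon)$, and this order is optimal for the hinge cost. For rectifiers with $0<\eta<1$, both are zero.*

*Proof.* The set $A=\{(x,z):x\ne G(z)\}$ has $F(A)=0$ and $P(A)=P_X\{G(Q(x))\ne x\}$. By Lemma 2(ii),

$$\varepsilon\ge J(-t1_A)\ge P(A)\,\big(t-k_Z(t)\big).$$

For the second inequality, use $t1_B$ with $B=\{(x,z):z\ne Q(x)\}$. Both factors are positive for small $t$, by the argument in Step 4. If $0<\eta<1$, they are at least $\eta t$, and we let $t\to\infty$.

For optimality we use a fact about the hinge cost. If $0\le\gamma\le P\otimes F$, and the second marginal of $\gamma$ minus the first equals $F-P$, then

$$D\le\int\rho\,d\gamma.\tag{5}$$

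This follows by integrating $s-(s-\rho)_+\le\rho$ against $\gamma$, with $s=L(v)-L(u)$.

Start from mutually inverse maps with $P=F=\xi$. Choose $E\subset\mathcal X$ of small mass $a$, such that the graph over $E$ lies in a fixed bounded set. Redefine $Q$ to be a fixed constant on $E$, so that inversion fails with probability $a$. Let $\xi_E$ be the restriction of $\xi$ to $E\times\mathcal Z$. The new real law is $P=\xi-\xi_E+\lambda$, where $\lambda$ has mass $a$ and bounded support. The measure $\gamma=\lambda\otimes\xi+(\xi-\xi_E)\otimes\xi_E$ satisfies the conditions of (5), and it gives $D=O(a)$. ∎

## 5 Lipschitz-Regularized Losses

Parts (b) and (c) of Theorem 1 allow Lipschitz losses with arbitrarily large constants. A cap $K$ on the constant limits the resolution at which the distributions are compared. For $0<r\le1$, define total variation at resolution $r$ by

$$\mathrm{TV}_r(P,F)=\sup\Big\{\int h\,d(F-P):\ h:\Omega\to[0,1]\text{ is }(1/r)\text{-Lipschitz}\Big\}.$$

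On the cube we can determine its worst value in all four parameters $\varepsilon,r,K,d$.

**Theorem 2.** *Let $P_X$ and $P_Z$ be uniform on $\mathcal X=\mathcal Z=[0,1]^d$, with the sup norm and $\mu=\nu=1$. Use the hinge cost, and let $\mathcal L$ consist of the $K$-Lipschitz functions, where $K\ge1$. Put*

$$\ell=\max\big\{r,\ \min\{Kr,\ \varepsilon^{1/(d+1)}\}\big\}.$$

*The supremum of $\mathrm{TV}_r(P,F)$ over $\varepsilon$-equilibria lies between $\frac1{32\pi}\min\{1,\varepsilon/\ell\}$ and $4\min\{1,\varepsilon/\ell\}$. The lower bound is attained with $G$ a smooth diffeomorphism and $Q=G^{-1}$.*

*Proof.* **Upper bound.** Theorem 1(a) gives $\mathrm{TV}_r\le\varepsilon/r$. Now take $t=\min\{Kr,\varepsilon^{1/(d+1)}/2\}$. Then $th\in\mathcal L$ for every admissible $h$, and $k(t)\le2^dt^{d+1}\le\varepsilon$. Lemma 2(i) gives $\mathrm{TV}_r\le2\varepsilon/t$. Together with $\mathrm{TV}_r\le1$, these bounds prove the claim.

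**Lower bound.** Put $\delta=\frac14\min\{1,\varepsilon/\ell\}$, $n=\lceil1/r\rceil$ and $s(z)=\cos(2\pi nz_1)$. Let

$$G(z)=z+\frac{\delta\sin(2\pi nz_1)}{2\pi n}\,e_1,\qquad Q=G^{-1}.$$

Parametrize the graph of $G$ by $z$. On it, $\rho\le3\|z-z'\|_\infty$, the law $F$ is uniform, and $P$ has density $1+\delta s$. The function $h=(1-s)/(4\pi)$ takes values in $[0,1]$ and has Lipschitz constant at most $n/2\le1/r$. Hence $\mathrm{TV}_r\ge\delta/(8\pi)$. By Lemma 1, it remains to show that $D\le\varepsilon$.

Suppose $\ell=Kr$. Moving the excess mass along $z_1$ within each period gives $W_1\le3\delta/n$. So $D\le KW_1\le3\delta\ell\le\varepsilon$.

Otherwise $\ell\ge\varepsilon^{1/(d+1)}$, so $4\delta\le\ell^d$. Let $j=\lceil n(4\delta)^{1/d}\rceil$. Then $j\le n$ and $j/n\le2\ell$. Cut each axis into intervals consisting of between $j$ and $2j$ whole periods of length $1/n$. Each resulting box has volume $V\ge4\delta$ and $\rho$-diameter at most $12\ell$.

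On pairs $(z,z')$ in the same box, give $\gamma$ the density $\pi\delta\,s_+(z)s_-(z')/V$. The positive and negative parts $s_\pm$ both have integral $V/\pi$ over the box, so the marginals of $\gamma$ have densities $\delta s_+$ and $\delta s_-$. The density of $\gamma$ is below $1$ and vanishes unless $s(z)>0$, so $\gamma\le P\otimes F$. By (5), $D\le12\ell\delta/\pi\le\varepsilon$. ∎

Letting $r\to0$ shows that for fixed $K$ the worst total variation error does not tend to zero with $\varepsilon$. Some growth of the Lipschitz constants is thus necessary in Theorem 1(b). At a given resolution $r$, raising $K$ improves the guarantee proportionally until $Kr=\varepsilon^{1/(d+1)}$. Beyond that point it improves it by at most a constant factor.

## 6 Examples

In this section $\mathcal L$ contains all bounded Lipschitz functions.

### 6.1 Intrinsic Dimension

**Corollary 2.** *Let $C$ be a rectifier with $\eta<1$, and let $d_X,d_Z>0$. Suppose that balls of radius $r$ have $P_X$-mass $O(r^{d_X})$, uniformly in their centres. Suppose also that some set of positive $P_X$-mass can be covered by $O(r^{-d_X})$ such balls as $r\to0$. Assume the same of $P_Z$ with $d_Z$. Then, as $\varepsilon\to0$,*

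$$\omega(\varepsilon)\asymp\varepsilon^{d/(d+1)},\qquad d=\max(d_X,d_Z).$$

The hypotheses hold for bounded densities on Euclidean spaces and on compact smooth submanifolds.

*Proof.* We have $H(t)\le k(t)=O(t^{d+1})$. For the reverse bound, take submeasures of $P_X$ and $P_Z$ with a common mass $\alpha>0$ on the two given sets. Partition these sets into $N_X,N_Z=O(t^{-d})$ pieces whose products have $\rho$-diameter at most $t/2$.

The north-west corner rule couples the masses of the pieces with at most $N_X+N_Z$ nonzero entries. Extend the result to a coupling $\xi$ of $P_X$ and $P_Z$. By Cauchy–Schwarz,

$$(\xi\otimes\xi)\{\rho\le t/2\}\ge\frac{\alpha^2}{N_X+N_Z}.$$

Hence $H(t)\asymp t^{d+1}$ for small $t$, and Theorem 1(b) applies. ∎

### 6.2 A Guarantee from the Manifold Margin Alone

Use the hinge cost and the $\ell_1$ manifold margin, as in the experiments of [1], and let $P_Z$ be uniform on $[-1,1]^d$. A ball of radius $r$ has mass at most $r^d/d!$, so $k_Z(t)\le t^{d+1}/((d+1)!\,\nu^d)$. Choose $t$ so that this bound equals $\varepsilon$, and apply Lemma 2. Since $(d+1)!\ge((d+1)/e)^{d+1}$, every $\varepsilon$-equilibrium satisfies

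$$\mathrm{TV}(P_{QX},P_{GZ})\le\frac{2e}{d+1}\Big(\frac\varepsilon\nu\Big)^{d/(d+1)}.$$

This holds for every data distribution with a finite first moment, and it involves neither the ambient dimension nor $\mu$.

### 6.3 An Exact Constant

Use the hinge cost on the real line, with $P_X=N(0,\sigma^2)$ and $P_Z=N(0,1)$. Put $\lambda=\mu\sigma+\nu$. By convexity,

$$(t-\rho)_+\le\frac{\mu\sigma}{\lambda}\Big(t-\frac\lambda\sigma|x-x'|\Big)_++\frac\nu\lambda\big(t-\lambda|z-z'|\big)_+.$$

Both triangular kernels on the right are positive definite. For such a kernel, its integral against $f(u)(1-f(v))\,d\xi\,d\xi$ is at most a quarter of its integral against $d\xi\,d\xi$, as one sees by expanding $f$ around $1/2$. Therefore

$$H_{\xi,f}(t)\le\tfrac14\,\mathbb E\big(t-\lambda|z-z'|\big)_+,$$

where $z,z'$ are independent standard normal variables. Equality holds for the coupling $x=\sigma z$ and $f=1/2$. The right side is asymptotic to $t^2/(8\sqrt\pi\lambda)$ as $t\to0$. Theorem 1(c) now gives

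$$\omega(\varepsilon)\sim\Big(\frac{\varepsilon}{2\sqrt\pi\,(\mu\sigma+\nu)}\Big)^{1/2}.$$

## 7 Conclusion

Consistency of LSAL needs no regularity of the densities, and it is stable under inexact training. We determined the worst total variation error for every atomless pair of distributions with finite first moments, including its leading constant, in terms of the frequency of small margins.

The results concern population objectives, and they do not assert that a training algorithm reaches a small $\varepsilon$. With uncapped losses, Corollary 1 shows that a small $\varepsilon$ requires exact inversion on most of the data, which a restricted architecture may not permit. Under a cap, Theorem 1(a) and Lemma 2(i) still apply, and Theorem 2 shows that they are sharp on the cube.
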